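\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{property}{Property}[section]
\newtheorem{lemma}{Lemma}[section]
\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathrm{E}}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\1{{\bf 1}}
\def\M{{\cal M}}
\def\K{{\cal K}}
\def\U{{\cal U}}
\def\TV{d_{TV}}

\begin{document}

\title{\bf The best rate attainable from increment ratio statistics at lacunary windows for a class of non-Gaussian FARIMA processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bardet and Dola (2012) estimate the memory parameter $d$ of a Gaussian process from increment ratio (IR) statistics computed at several windows, and suggest that their theory extends to linear processes. We give a sharp limit to such an extension. Consider $N$ observations of a FARIMA$(0,d,0)$ process whose innovation is the sum of a standard Gaussian variable and an independent symmetric variable with a bounded moment of order $\nu>2$. Take any geometrically separated set of windows between a suitable constant and $N^{1-\varepsilon}$. We prove that no measurable function of the corresponding IR statistics estimates $d$, uniformly over this model, faster than $N^{-(\nu-2)/(2\nu-2)}$. For $d>-1/\nu$, an extrapolated IR estimator attains this rate. Since one sample autocorrelation gives the rate $N^{-1/2}$ in the same model, the reduction to these statistics costs a power of $N$ for every finite $\nu$.
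\end{abstract}

\section{Introduction}
A stationary time series has memory parameter $d\in(-1/2,1/2)$ when its spectral density behaves like $|\lambda|^{-2d}$ at the origin. The accuracy with which $d$ can be estimated is usually described through the second order term of this density. If that term has relative size $|\lambda|^\beta$, the minimax rate is $N^{-\beta/(1+2\beta)}$ (Giraitis {\it et al.}, 1997; see Soulier, 2009, for more general remainders). The law of the innovations plays no part in these lower bounds.

The increment ratio (IR) statistic of Surgailis {\it et al.} (2008) is an average of bounded and scale invariant functions of block sums. It is little affected by trends (Bru\v{z}ait\.{e} and Vai\v{c}iulis, 2008). Bardet and Dola (2012a) combine IR statistics at several windows into an adaptive estimator and a goodness-of-fit test. For Gaussian processes and $\beta\le 2d+1$, they obtain the minimax rate up to a logarithm. They also report good simulation results for heavy-tailed innovations, and they expect the limit theory to carry over to linear processes (see their Remark 2, and Remark 1 in Bardet and Dola, 2012b). With infinite variance, IR statistics are known to depend on the tails: Vai\v{c}iulis (2009) and Bardet and Surgailis (2011) use this fact to estimate a stable index. With finite variance the block sums are asymptotically Gaussian. One might then hope that a good combination of windows removes whatever influence the innovation law retains.

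We show that this is impossible, even for FARIMA$(0,d,0)$ processes whose innovations are symmetric, have a Gaussian component and have a bounded moment of order $\nu>2$. Set
\[
r_N:=N^{-\frac{\nu-2}{2\nu-2}}.
\]
Firstly, for any geometrically separated set of windows in $[m_0,N^{1-\varepsilon}]$, where $m_0$ is a constant, we construct two such processes whose memory parameters differ by a multiple of $r_N$ and whose IR vectors are close in total variation. This lower bound covers every weighting, bias correction or data-driven selection among those windows. Secondly, we attain the rate $r_N$ for every $\nu>2$ when $d>-1/\nu$. The best rate is thus $N^{-1/4}$ with three moments and $N^{-1/3}$ with four, whereas the whole sample gives $N^{-1/2}$. We know of no earlier lower bound of this kind for IR statistics.

Several ideas come from elsewhere. Hiding a change of parameter by deconvolution, with a signed L\'evy measure shared between two hypotheses, is the method used by Jacod and Reiss (2014) for integrated volatility. Passing from a weak distance to total variation through a localized integration by parts is classical in Malliavin calculus; see Bally {\it et al.} (2020). Here the matching equations are nonlinear, the IR function is singular and the dimension grows with $N$, so both steps need their own proofs. The upper bound uses Richardson extrapolation, in the spirit of the combinations of bandwidths of Guggenberger and Sun (2006).

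Section \ref{Low} presents the lower bound and Section \ref{Up} the estimator which attains it. The proofs are in Section \ref{proofs}.

\section{A lower bound for all functions of a multidimensional increment ratio statistic}\label{Low}
Let $B$ denote the backshift operator. For $-1/2<d<1/2$ and $\nu>2$ we consider the following model.

\medskip
\noindent{\bf Assumption $L(d,\nu)$:} {\em $X=(1-B)^{-d}\xi$ with $\xi_t=G_t+\zeta_t$, where $(G_t)_{t\in\Z}$ and $(\zeta_t)_{t\in\Z}$ are independent i.i.d.\ sequences, $G_0$ is ${\cal N}(0,1)$, $\zeta_0$ is symmetric and $\E|\zeta_0|^\nu\le1$.}

\medskip
\noindent Write $S_k=X_1+\dots+X_k$ and $\Delta_mS(k)=S_{k+2m}-2S_{k+m}+S_k$. The IR statistic with window $m$ is
\[
IR_N(m):=\frac1{N-3m}\sum_{k=0}^{N-3m-1}\psi\big(\Delta_mS(k),\Delta_mS(k+m)\big),\qquad \psi(x,y):=\frac{|x+y|}{|x|+|y|}.
\]
Its expectation does not depend on $N$ and is denoted by $e(m)$. For $q>1$, a set $\M\subset\N^*$ is called {\em $q$-lacunary} if $l/m\ge q$ for all $l>m$ in $\M$. We put $IR_N(\M):=(IR_N(m))_{m\in\M}$ and $\gamma:=\nu/2-1$, so that $r_N=N^{-\gamma/(1+2\gamma)}$. The total variation distance $\TV$ between laws takes its values in $[0,1]$.

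\begin{thm}\label{lower}
Let $\nu>2$, $d_0\in(-1/2,1/2)$, $q>1$ and $\varepsilon\in(0,1)$. There exist $C,c_0>0$ and an integer $m_0$, with $m_0=1$ if $d_0=0$, such that the following holds for $0<c\le c_0$ and $N\ge N_0(c)$. Put $d_1=d_0+c\,r_N$. For every $q$-lacunary set $\M\subset[m_0,N^{1-\varepsilon}]$ there are processes $X^0$ and $X^1$, satisfying $L(d_0,\nu)$ and $L(d_1,\nu)$, whose IR vectors satisfy
\begin{equation}\label{TVmain}
\TV\big(IR^0_N(\M),IR^1_N(\M)\big)\le C\,c.
\end{equation}
Consequently, for every measurable function $\widehat d:\R^\M\to\R$,
\[
\max_{i=0,1}\ \Pr\Big(\big|\widehat d\big(IR^i_N(\M)\big)-d_i\big|\ge\frac c2\,r_N\Big)\ge\frac{1-Cc}2 .
\]
\end{thm}

\begin{rem}
For fixed $p$, the theorem applies to the windows $m,2m,\dots,pm$. It also applies to the whole array $\{j[e^k]:\,1\le j\le p,\ k\ge2\}$ searched by Bardet and Dola (2012a), restricted to $[m_0,N^{1-\varepsilon}]$. This array is lacunary because the nonzero integer powers of $e$ are irrational. Their adaptive estimator is therefore covered once its search is so restricted and its final window is rounded to the grid $([e^k])$. Sets of windows whose ratios tend to $1$ are not covered.
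\end{rem}

\begin{rem}
The spectral density of $X$ has the expansion required in Assumption $S(d,\beta)$ of Bardet and Dola (2012a) for every $\beta\le2$. Hence the estimators covered by Theorem \ref{lower} cannot keep the rate $N^{-\beta/(1+2\beta)}$ uniformly over linear processes with $\nu<2+2\beta$ moments, even up to a logarithm. Under a bound on the variance alone they have no uniform polynomial rate. These are minimax statements: the two innovation laws depend on $N$ and $\M$.
\end{rem}

\noindent Theorem \ref{lower} rests on two results. The first says that a change of $d$ can be cancelled exactly by a change of the innovation law, at all the windows of $\M$ below a level $m_*$.

\begin{prop}\label{match}
Let $\nu>2$, $d_0\in(-1/2,1/2)$ and $q>1$. There exist $C,c_0>0$ and $m_0$, with $m_0=1$ if $d_0=0$, such that the following holds for all large $m_*$. Let $0<c\le c_0$, $\delta=c\,m_*^{-\gamma}$, and let $\M\subset[m_0,\infty)$ be $q$-lacunary. Then there are $X^0$ and $X^1$, satisfying $L(d_0,\nu)$ and $L(d_0+\delta,\nu)$, such that $\E(\zeta_0^i)^2\le Cm_*^{-\gamma/2}$ for $i=0,1$ and, for $m\in\M$,
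\[
e^0(m)=e^1(m)\quad\mbox{if }m\le m_*,\qquad\qquad|e^0(m)-e^1(m)|\le C\delta\quad\mbox{if }m>m_*.
\]
\end{prop}

\noindent Matching the means is not enough, because a measurable function may use arbitrarily fine digits of the statistics. The second result shows that these digits do not help.

\begin{prop}\label{smooth}
Let $\nu>2$, $d_0\in(-1/2,1/2)$, $q>1$, $\varepsilon\in(0,1)$ and $\kappa>0$. There exist $C>0$, a sequence $o_N\to0$ and $m_0$, with $m_0=1$ if $d_0=0$, with the following property. Let $X$ satisfy $L(d,\nu)$ with $|d-d_0|+\|\zeta_0\|_2\le N^{-\kappa}$, let $\M\subset[m_0,N^{1-\varepsilon}]$ be $q$-lacunary, and let $F=\big(\sqrt{N/m}\,IR_N(m)\big)_{m\in\M}$. Then
\[
\TV(F+a,F)\le C\sum_{m\in\M}|a_m|+o_N\qquad\mbox{for all }a\in\R^\M.
\]
\end{prop}

\begin{rem}
In the Gaussian case, $\sqrt{N/m}\,(IR_N(jm)-e(jm))_{1\le j\le p}$ converges in law to ${\cal N}(0,\Gamma_p(d))$ as $m,N/m\to\infty$ (Bardet and Dola, 2012a, Property 2.1). Positive definiteness of $\Gamma_p(d)$ is an assumption in that paper. It follows, for all $p$ and $|d|<1/2$, from Proposition \ref{smooth} with $\zeta=0$ and $m=[\sqrt N]$. Indeed, $\TV$ is lower semicontinuous under weak convergence, and a degenerate Gaussian law is singular with respect to some arbitrarily small translates of itself.
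\end{rem}

\section{An extrapolated version of the estimator}\label{Up}
Recall from Surgailis {\it et al.} (2008) that the mean of $\psi$ at a centered Gaussian pair with equal variances and correlation $r$ is
\[
\Lambda(r)=\frac2\pi\arctan\sqrt{\frac{1+r}{1-r}}+\frac1\pi\sqrt{\frac{1+r}{1-r}}\,\log\frac2{1+r}.
\]
Consecutive second differences of a fractional Brownian motion of index $d+1/2$ have correlation $\rho(d)=-2+\frac98(1-3^{2d-1})/(1-2^{2d-1})$. The function $\Lambda_0=\Lambda\circ\rho$ is smooth, with $\Lambda_0'>0$ on $(-1/2,1/2)$.

Let $D$ be a compact interval and let $\lambda_0,\dots,\lambda_p$ be smooth functions on $D$ with sum $1$. Let $m_N$ be the largest power of $2$ not exceeding $N^{1/(\nu-1)}$. Define $\widehat d_N$ as the smallest minimizer over $D$ of $|C_N|$, where
\[
C_N(x):=\sum_{j=0}^p\lambda_j(x)\,IR_N(2^jm_N)-\Lambda_0(x).
\]

\begin{thm}\label{upper}
Let $\nu>2$ and $D\subset(-1/\nu,1/2)$. One can choose $p$ and $\lambda_0,\dots,\lambda_p$, depending only on $\nu$ and $D$, so that for $N$ large enough
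\[
\E(\widehat d_N-d)^2\le C\,r_N^2
\]
uniformly over $d\in D$ and over the processes satisfying $L(d,\nu)$.
\end{thm}

\noindent Theorems \ref{lower} and \ref{upper} together give the minimax risk up to constants.

\begin{cor}
Let $\nu>2$, $1<q\le2$, $0<\varepsilon<(\nu-2)/(\nu-1)$, and let $D\subset(-1/\nu,1/2)$ be a compact interval of positive length. For every large enough constant $m_0$ (for every $m_0\ge1$ if $0$ is interior to $D$),
\[
\inf_\M\ \inf_{\widehat d}\ \sup_{d\in D}\ \sup_{X\in L(d,\nu)}\E\big(\widehat d(IR_N(\M))-d\big)^2\ \asymp\ N^{-\frac{\nu-2}{\nu-1}}\qquad(N\to\infty),
\]
where $\M$ runs over the $q$-lacunary subsets of $[m_0,N^{1-\varepsilon}]$ and $\widehat d$ over all measurable functions.
\end{cor}

\begin{rem}
For Gaussian FARIMA processes, the rates in Bardet and Dola (2012a) stop at $N^{-(2d+1)/(4d+3)}$. In our model, Theorem \ref{upper} goes beyond that rate when $\nu>4+4d$ and $d>-1/\nu$, and Theorem \ref{lower} excludes it when $\nu<4+4d$. The estimator $\widehat d_N$ uses the value of $\nu$. For $d\le-1/\nu$ the lower bound remains valid, but we do not claim that it is sharp.
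\end{rem}

\noindent The loss is due to the statistics and not to the model. The next property is a uniform form of the classical fact that sample autocorrelations need only two moments (Anderson and Walker, 1964).

\begin{property}\label{acf}
Let $V_t=X_t-X_{t-1}$ and $\widehat\varrho=\sum_{t=2}^{N-1}V_tV_{t+1}/\sum_{t=2}^{N-1}V_t^2$. For $\nu>2$, the sequence $\sqrt N\big(\frac{1+2\widehat\varrho}{1+\widehat\varrho}-d\big)$ is bounded in probability as $N\to\infty$, uniformly over $L(d,\nu)$ and over $d$ in a compact subset of $(-1/2,1/2)$.
\end{property}

\section{Proofs}\label{proofs}
Throughout, $d$ lies in a compact interval $D\subset(-1/2,1/2)$, which is a neighborhood of $d_0$ for the results of Section \ref{Low}. Constants $C$ do not depend on $N$, the windows, $c$, $d\in D$ or the law of $\zeta_0$.

Let $H=d+1/2$. Let $A(n)$ be the coefficient of $z^n$ in $(1-z)^{-1-d}$, with $A(n)=0$ for $n<0$. Put
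\[
v_0=(1,0),\quad v_1=(-2,1),\quad v_2=(1,-2),\quad v_3=(0,1),\qquad b_m(n)=m^{-H}\sum_{i=0}^3A(n+im)\,v_i .
\]
Then $IR_N(m)$ is the average of the $\psi(Y_m(k))$, where $Y_m(k)=\sum_sb_m(k-s)\xi_s$. We write $Z_m(k)$ for the same sum with $G$ in place of $\xi$. Define
\[
g_m(u)=\sqrt m\,b_m([mu]),\qquad g_\infty(u)=\frac1{\Gamma(1+d)}\sum_{i=0}^3(u+i)_+^d\,v_i,\qquad\Sigma_m=\int g_mg_m^{\top}du,
\]
with $u_+^0=\1_{u>0}$. Thus $\Sigma_m$ is the covariance matrix of $Z_m(k)$. An index $d$ is added when needed.

By Stirling's formula, $A(n)=O((n+1)^d)$ and the second differences of $A$ are $O((n+1)^{d-2})$. Hence
\begin{equation}\label{dom}
|g_m(u)|\le C\Big(\1_{[-3,1]}(u)\sum_{i=0}^3|u+i|^{d\wedge0}+\1_{u>1}\,u^{d-2}\Big),\qquad1\le m\le\infty,
\end{equation}
and $g_m\to g_\infty$ almost everywhere and in $L^2$. The bound (\ref{dom}) also holds for complex $d$ near $D$, with $\Re d$ on the right. Cauchy's estimate then gives
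\begin{equation}\label{lip}
\|g_{m,d}-g_{m,d'}\|_{L^2}\le C|d-d'|.
\end{equation}
For $d=0$ we have $g_m=g_\infty$ almost everywhere for every $m\ge1$. This is the reason why $m_0=1$ in that case.

On $(-3,-2)$ the vector $g_m$ is a nonzero multiple of $v_3$, and on $(-2,-1)$ its first coordinate is nonzero. So $\int_{-3}^0g_mg_m^\top$ is positive definite. This holds uniformly, because $(m,d)\mapsto g_{m,d}\in L^2$ is continuous on the compact set $(\N^*\cup\{\infty\})\times D$. In particular, $Y_m(k)$ and its projections on unit vectors have uniformly bounded densities.

Finally let $\Phi_\Sigma(z)=\E\,\psi(z+{\cal N}(0,\Sigma))$ and $\Phi_m=\Phi_{\Sigma_m}$. This function is even. All its derivatives in $(z,\Sigma)$ are bounded when $\Sigma$ stays in a compact set of positive definite matrices. Moreover
\begin{equation}\label{scale}
\Phi_{t\Sigma}(0)=\Phi_\Sigma(0)\quad(t>0),\qquad\qquad\Phi_\infty(0)=\Lambda_0(d),
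\end{equation}
by the homogeneity of $\psi$ and the moving average representation of fractional Brownian motion.

\begin{property}\label{var}
Let $X$ and $X'$ satisfy $L(d,\nu)$ and $L(d',\nu)$, with the same $G$ and with $G,\zeta,\zeta'$ independent. Put $\Delta=|d-d'|+\|\zeta_0\|_2+\|\zeta'_0\|_2$. For $m\le N/6$,
\[
\Var\,IR_N(m)\le C\,\frac mN,\qquad\Var\big(IR_N(m)-IR'_N(m)\big)\le C\,\Delta^{1/4}\,\frac mN .
\]
\end{property}

\begin{proof}[Proof of Property \ref{var}]
The vectors $Y_m(0)$ and $Y'_m(0)$ are measurable with respect to ${\cal F}=\sigma(G_s,\zeta_s,\zeta'_s:s\le3m)$. For $k\ge4m$ we have $\E[\psi(Y_m(k))\,|\,{\cal F}]=\Psi(R)$, where $R=\sum_{s\le3m}b_m(k-s)\xi_s$. The vector $Y_m(k)-R$ is symmetric and has a uniformly nondegenerate Gaussian component. So $\Psi$ is even with a bounded Hessian, and by (\ref{dom})
\[
\E|\Psi(R)-\Psi(0)|\le C\,\E|R|^2\le C(m/k)^{3-2d}\le C(m/k)^2.
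\]
The same holds for $X'$. All covariances and cross-covariances of $\psi(Y_m(\cdot))$ and $\psi(Y_m'(\cdot))$ at lag $k$ are therefore $O(1\wedge(m/k)^2)$. This gives the first bound.

Next, $|\psi(z)-\psi(z')|\le1\wedge(C|z-z'|/|z|)$. By (\ref{lip}) and the Cauchy--Schwarz inequality,
\[
\E\big(\psi(Y_m(0))-\psi(Y'_m(0))\big)^2\le C\big(\E|Y_m(0)-Y'_m(0)|\big)^{1/2}\big(\E|Y_m(0)|^{-1}\big)^{1/2}\le C\Delta^{1/2}.
\]
The second bound follows from $\sum_{k\ge0}\min(\Delta^{1/2},m^2/k^2)\le Cm\Delta^{1/4}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{match}]
{\bf Step 1: the effect of jumps.} Let $\mu$ be a finite positive measure on $\R$ with compact support and mass $|\mu|$. Let $\zeta_0$ be symmetric compound Poisson, with jumps $\pm e^{t/2}$ at total intensity $e^{-t}\mu(dt)$. Then $\E\zeta_0^2=|\mu|$, and Rosenthal's inequality gives
\begin{equation}\label{ros}
\E|\zeta_0|^\nu\le C\Big(|\mu|^{\nu/2}+\int e^{\gamma t}\mu(dt)\Big).
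\end{equation}
We have $e(m)=\E\,\Phi_m(\sum_nb_m(n)\zeta_n)$. The argument of $\Phi_m$ has the law at time $1$ of a L\'evy process with generator
\[
{\cal L}f(z)=\sum_n\int\Big(\tfrac12f\big(z+e^{t/2}b_m(n)\big)+\tfrac12f\big(z-e^{t/2}b_m(n)\big)-f(z)\Big)e^{-t}\mu(dt).
\]
This operator commutes with derivatives and satisfies $\|{\cal L}f\|_\infty\le C|\mu|\,\|\nabla^2f\|_\infty$. Applying Dynkin's formula twice, we obtain
\begin{equation}\label{lin}
e(m)=\Phi_m(0)+\int\K_m(t-\log m)\,\mu(dt)+O(|\mu|^2),
\end{equation}
where
\[
\K_m(t):=e^{-t}\int\big(\Phi_m(e^{t/2}g_m(u))-\Phi_m(0)\big)\,du .
\]
By (\ref{dom}) there is $\eta\in(0,1/2]$ such that the $g_m$ are bounded in $L^1\cap L^{2+2\eta}$. We claim that
\begin{equation}\label{Kb}
|\K_m(t)|\le Ce^{-\eta|t|},\qquad\sup_t|\K_{m,d}(t)-\K_{m',d'}(t)|\le C\|g_{m,d}-g_{m',d'}\|_{L^2}\qquad(m,m'\le\infty).
\end{equation}
For $t\ge0$, the first bound follows from $|\Phi_m(z)-\Phi_m(0)|\le C|z|$. For $t<0$, write $\Phi_m(z)-\Phi_m(0)=\frac12\nabla^2\Phi_m(0)(z,z)+O(|z|^{2+2\eta})$. The quadratic term contributes $\frac12{\rm tr}(\Sigma_m\nabla^2\Phi_m(0))=\partial_s\Phi_{s\Sigma_m}(0)|_{s=1}$, which is zero by (\ref{scale}). The second bound follows from evenness, $|\nabla\Phi_\Sigma(z)|\le C|z|$ and $\|\nabla^2(\Phi_\Sigma-\Phi_{\Sigma'})\|_\infty\le C|\Sigma-\Sigma'|$.

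\medskip
\noindent{\bf Step 2: $\K_\infty$ is not identically zero, whatever $d$.} Let $I(x)=\int(\Phi_\infty(xg_\infty(u))-\Phi_\infty(0))\,du$.

If $d=0$, then $g_\infty$ equals $(0,1)$, $(1,-1)$ and $(-1,0)$ on three unit intervals and vanishes elsewhere. As $x\to\infty$,
\[
I(x)\longrightarrow2-3\Lambda(-1/2)=1-\frac{\sqrt3\,\log4}\pi>0 .
\]
If $d\ne0$, then $u^{2-d}g_\infty(u)\to k_d\,(1,1)$ as $u\to\infty$, where $k_d=d(d-1)/\Gamma(1+d)\ne0$. Substitute $u=x^{1/(2-d)}y$. By dominated convergence,
\[
x^{-1/(2-d)}I(x)\longrightarrow\int_0^\infty\big(\Phi_\infty(k_dy^{d-2}(1,1))-\Phi_\infty(0)\big)\,dy .
\]
The integrand is positive. Indeed, $\psi(z_1,z_2)=1\wedge(|z_1+z_2|/|z_1-z_2|)$. Under ${\cal N}(0,\Sigma_\infty)$ the variables $z_1+z_2$ and $z_1-z_2$ are independent. A nonzero shift along $(1,1)$ leaves the second unchanged and makes the modulus of the first strictly stochastically larger.

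\medskip
\noindent{\bf Step 3: deconvolution.} From now on the kernels $\K_m$ are taken at $d=d_0$. The function $z\mapsto\int\K_\infty(t)e^{-zt}dt$ is analytic on $|\Re z|<\eta$ and not identically zero, so it has at most countably many zeros. Choose $0<\sigma<\min(\eta,\gamma/2)$ such that none of them has real part $\sigma$. Put $\K^\sigma_m(t)=e^{-\sigma t}\K_m(t)$.

Take a real Schwartz function $\varphi_0$ with compactly supported Fourier transform and $\varphi_0(0)=1$. After a dilation we may assume that $2\sum_{j\ge1}\sup_{|s|\ge j\log q}|\varphi_0(s)|\le1/6$. The Fourier transform of $\K_\infty^\sigma$ is smooth and never vanishes. Dividing by it yields a real Schwartz function $w_\infty$ such that
\[
\int\K^\sigma_\infty(t+s)\,w_\infty(t)\,dt=\varphi_0(s)\qquad(s\in\R).
\]
Let $w=w_\infty\1_{[-R,R]}$ and $T_{lm}=\int\K_l^\sigma(t+\log(m/l))\,w(t)\,dt$. The points $\log m$, $m\in\M$, are at least $\log q$ apart. With (\ref{Kb}) this gives, for $l\in\M$,
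\begin{equation}\label{T}
\sum_{m\in\M}|T_{lm}-\1_{l=m}|\le\frac16+C\int_{|t|>R}|w_\infty|+\Big(1+\frac{2R}{\log q}\Big)\|w_\infty\|_\infty\|\K^\sigma_l-\K^\sigma_\infty\|_{L^1}\le\frac12 .
\end{equation}
For the last inequality we first fix $R$ large. We then choose $m_0$, using $\|\K^\sigma_l-\K^\sigma_\infty\|_{L^1}\to0$, a consequence of (\ref{Kb}). If $d_0=0$ this norm is zero and $m_0=1$ is allowed.

\medskip
\noindent{\bf Step 4: exact matching.} Let $\M_*=\M\cap[1,m_*]$. For $\theta\in\R^{\M_*}$ consider the signed measure
\[
\mu^\theta(dt)=\delta\,m_*^\sigma e^{-\sigma t}\sum_{m\in\M_*}\theta_m\,w(t-\log m)\,dt .
\]
Its density is bounded by $C|\theta|_\infty\delta m_*^\sigma e^{-\sigma t}$ and is supported in $[-R,\log m_*+R]$. Since $0<\sigma<\gamma$, its positive and negative parts satisfy
\begin{equation}\label{mass}
|\mu^\theta_\pm|\le C|\theta|_\infty\,\delta\,m_*^\sigma,\qquad\int e^{\gamma t}\mu^\theta_\pm(dt)\le C|\theta|_\infty\,\delta\,m_*^\gamma=C|\theta|_\infty\,c .
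\end{equation}
Build $X^0$ from $(d_0,\mu_+^\theta)$ and $X^1$ from $(d_0+\delta,\mu^\theta_-)$ as in Step 1. By (\ref{lip}), (\ref{lin}) and (\ref{Kb}), for all $l\in\M$,
\begin{equation}\label{diff}
e^0(l)-e^1(l)=\delta\Big(\frac{m_*}l\Big)^\sigma\sum_{m\in\M_*}T_{lm}\theta_m+\delta\,E_l(\theta),\qquad|E_l(\theta)|\le C_1+C\big(|\theta|_\infty+|\theta|_\infty^2\big)\,\delta m_*^{2\sigma},
\end{equation}
where $C_1\ge1$ does not depend on $\theta$. Since $2\sigma<\gamma$, for $m_*$ large and $c\le1$ we have $|E_l|\le2C_1$ on the cube $|\theta|_\infty\le4C_1$. Consider the map
\[
\theta\longmapsto\Big(\theta_l-\delta^{-1}(l/m_*)^\sigma\big(e^0(l)-e^1(l)\big)\Big)_{l\in\M_*}.
\]
It is continuous, because $\mu_\pm^\theta$ depend continuously on $\theta$ in total variation. By (\ref{T}) and (\ref{diff}) it sends the cube into itself. Brouwer's theorem provides a fixed point, at which $e^0(l)=e^1(l)$ for all $l\in\M_*$. (If $\M_*$ is empty, take $\mu^\theta=0$.)

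For $l>m_*$, (\ref{T}) and (\ref{diff}) give $|e^0(l)-e^1(l)|\le8C_1\delta$. Finally, (\ref{ros}) and (\ref{mass}) give $\E(\zeta^i_0)^2\le Cm_*^{-\gamma/2}$, and $\E|\zeta_0^i|^\nu\le1$ when $c_0$ is small enough.
\end{proof}

\begin{proof}[Proof of Proposition \ref{smooth}]
For each window we build a vector field in the variables $G$ which, on average, moves the statistic at that window and no other. We then integrate by parts. We may assume that $N$ is large. Note that $\#\M\le C\log N$.

\medskip
\noindent{\bf Step 1: regularization of $\psi$.} Fix a smooth positive function $x\mapsto|x|_1$ equal to $|x|$ outside $(-1,1)$. For $0<\tau<1/2$ put $|x|_\tau=\tau|x/\tau|_1$ and $\psi_\tau(x,y)=|x+y|_\tau/(|x|_\tau+|y|_\tau)$. Then $\psi_\tau$ is smooth and uniformly bounded. It equals $\psi$ outside ${\cal E}_\tau=\{\min(|x|,|y|,|x+y|)\le\tau\}$, and
\[
|\nabla\psi_\tau(z)|\le\frac C{|z|+\tau},\qquad|\nabla^2\psi_\tau(z)|\le\frac C{(|z|+\tau)^2}+\frac{C\,\1_{{\cal E}_\tau}(z)}{\tau(|z|+\tau)}\le\frac C{\tau^2}.
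\]
For $Y=Y_l(k)$, the density bounds give $\Pr(Y\in{\cal E}_\tau)\le C\tau$ and $\E|Y|^{-12/7}\le C$. Hence, for $\tau'\le\tau$,
\begin{equation}\label{reg}
\|\nabla\psi_\tau(Y)\|_{3/2}\le C,\qquad\|\nabla(\psi_\tau-\psi_{\tau'})(Y)\|_{3/2}\le C\tau^{1/12},\qquad\E|\nabla^2\psi_\tau(Y)|\le C\log\frac1\tau .
\end{equation}
The second bound is H\"older's inequality. For the third, treat $|Y|\le1$ and $|Y|>1$ separately.

Set $\tau_1=N^{-2}$. Replacing $\psi$ by $\psi_{\tau_1}$ changes $F$ with probability $O(N^{-1}\log N)$. From now on $F$ denotes the modified vector.

\medskip
\noindent{\bf Step 2: a derivative involving all four points.} In the coordinates $\alpha=x+y$, $\beta=x-y$,
\[
\partial_{v_0}\partial_{v_1}\partial_{v_2}\partial_{v_3}=(\partial_\alpha^2-\partial_\beta^2)(\partial_\alpha^2-9\partial_\beta^2).
\]
On $\{0<\alpha<\beta\}$ this operator sends $\psi=\alpha/\beta$ to $216\alpha/\beta^5\ne0$. Gaussian convolution is injective on tempered distributions. So the analytic function $\partial_{v_0}\partial_{v_1}\partial_{v_2}\partial_{v_3}\Phi_{\infty,d_0}$ is not identically zero, and one of its Taylor coefficients at $0$ is nonzero. Now $v_0$ and $v_3$ are the coordinate directions. Hence there are $n\ge3$ and indices $i_0=0,i_1,\dots,i_n$, taking all four values $0,1,2,3$, such that
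\[
\partial^*\Phi_{\infty,d_0}(0)\ne0,\qquad\partial^*:=\partial_{v_{i_0}}\cdots\partial_{v_{i_n}}.
\]
Choose $m_0$ so that $|\partial^*\Phi_{m,d}(0)|$ is bounded below for $m\ge m_0$ and $d$ near $d_0$. If $d_0=0$, then $m_0=1$ works by (\ref{lip}).

\medskip
\noindent{\bf Step 3: the vector fields.} Let $\epsilon_0=(1-1/q)/2$. Let $\phi\ge0$ be smooth and supported in $(-\epsilon_0,\epsilon_0)$, with $\phi(0)=1$. Define the sequences
\[
\phi_{m,j}(t)=m^H\phi(t/m-j)\quad(t\in\Z),\qquad h_{m,j}=(1-B)^{1+d}\phi_{m,j}\in\ell^2(\Z).
\]
For $U=\sum_jx_j\phi_{m,j}$ we have $|U|_2\le Cm^{1+d}|x|_2$ and $|(1-B)^2U|_2\le Cm^{d-1}|x|_2$. Parseval's identity and H\"older's inequality give $|(1-B)^{1+d}U|_2\le|U|_2^{(1-d)/2}|(1-B)^2U|_2^{(1+d)/2}$. This proves the first of the following bounds, and the second follows by duality:
\begin{equation}\label{bessel}
\Big|\sum_jx_jh_{m,j}\Big|_2\le C|x|_2,\qquad\sum_j\langle h,h_{m,j}\rangle^2\le C|h|_2^2 .
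\end{equation}

For $h\in\ell^2$ let $G(h)=\sum_sh(s)G_s$, and let $\partial_h$ be the derivative with respect to $G$ in the direction $h$. We use the following standard facts on Wick products (see Janson, 1997). The covariance of two Wick products of the same order is the sum, over all matchings of their factors, of the products of the scalar products. All $L^p$ norms, $p<\infty$, are equivalent on polynomials of a given degree. For a smooth functional $f$ whose derivatives have polynomial growth,
\begin{equation}\label{wick}
\E\big[f:\!G(h_1)\cdots G(h_n)\!:\big]=\E[\partial_{h_1}\cdots\partial_{h_n}f].
\end{equation}
With $J_m=\{1,\dots,[N/m]-4\}$, define
\[
W_{m,j}=\ :\!\prod_{s=1}^nG(h_{m,j+i_s})\!:\,,\qquad\U_m=\sqrt{\frac mN}\sum_{j\in J_m}W_{m,j}\,\partial_{h_{m,j}},\qquad\Xi_m=\sqrt{\frac mN}\sum_{j\in J_m}:\!\prod_{s=0}^nG(h_{m,j+i_s})\!:\,.
\]
By (\ref{wick}), $\E[\U_mf]=\E[f\,\Xi_m]$. In both families of Wick products, the covariance of the terms $j$ and $j'$ is bounded by $C\sum_{i,i'=0}^3\langle h_{m,j+i},h_{m,j'+i'}\rangle^2$. The sum of this bound over $j'$ is bounded, by (\ref{bessel}). Therefore
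\begin{equation}\label{Xi}
\|\Xi_m\|_2\le C,\qquad\|\U_mG(h)\|_p=\sqrt{\frac mN}\,\Big\|\sum_{j\in J_m}\langle h,h_{m,j}\rangle W_{m,j}\Big\|_p\le C_p\sqrt{\frac mN}\,|h|_2 .
\end{equation}

Since $A*h_{m,j}=\phi_{m,j}$, we have
\[
V_{lm}(k):=\sqrt{\frac Nl}\;\U_mY_l(k)=\sum_{j\in J_m}W_{m,j}\,u_{lm}(j,k),\qquad u_{lm}(j,k)=\Big(\frac ml\Big)^{1+d}\sum_{i=0}^3\phi\Big(\frac{k+il}m-j\Big)v_i .
\]
The last sum is a pair of second differences of $\phi$ with step $l/m$, so it is $O(1\wedge(l/m)^2)$. Thus $|u_{lm}|\le C$. Moreover $u_{lm}(j,k)\ne0$ for at most four $j$ given $k$, and for at most $Cm$ values of $k$ given $j$. With (\ref{Xi}), we get for all $p<\infty$
\begin{equation}\label{V}
\|V_{lm}(k)\|_p\le C_p,\qquad\|\U_{m'}V_{lm}(k)\|_p\le C_pN^{-\varepsilon/2}\qquad(l,m,m'\in\M).
\end{equation}

\medskip
\noindent{\bf Step 4: the matrix $(\U_mF_l)$ is almost diagonal.} Put
\[
M_{lm}:=\U_mF_l=\frac1{N-3l}\sum_{k=0}^{N-3l-1}\nabla\psi_{\tau_1}(Y_l(k))\cdot V_{lm}(k).
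\]
Let $\tau_2=N^{-(\varepsilon\wedge\kappa)/8}$. Let $M^\circ_{lm}$ be the same expression with $\nabla\psi_{\tau_2}(Z_l(k))$ in place of $\nabla\psi_{\tau_1}(Y_l(k))$, and let $\overline M=\E M^\circ$. By (\ref{reg}) and (\ref{V}),
\[
\E|M_{lm}-M^\circ_{lm}|\le C\big(\tau_2^{1/12}+\tau_2^{-2}N^{-\kappa}\big).
\]

We bound the variance of $M^\circ_{lm}$ by the Gaussian Poincar\'e inequality. Its gradient in $G$ has two parts. The part which differentiates $Z_l$ is a convolution with $b_l$, and $\sum_t|b_l(t)|\le C\sqrt l$ by (\ref{dom}). Its squared norm is thus at most $CN^{-2}\,l\,\tau_2^{-4}\sum_k|V_{lm}(k)|^2$. The other part is $\sum_{j\in J_m}\omega_j\nabla W_{m,j}$, with random coefficients $|\omega_j|\le Cm/(N\tau_2)$. By (\ref{bessel}), its mean squared norm is at most $C\tau_2^{-2}m/N$. Hence $\Var\,M^\circ_{lm}\le C\tau_2^{-4}N^{-\varepsilon}$. For some $\kappa'>0$ we obtain, in Hilbert--Schmidt norm,
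\begin{equation}\label{conc}
\E\|M-\overline M\|_{HS}\le CN^{-\kappa'}.
\end{equation}

By (\ref{wick}),
\[
\overline M_{lm}=\frac{\sqrt{m/l}}{N-3l}\sum_k\sum_{j\in J_m}\E\Big[\partial_{h_{m,j+i_0}}\cdots\partial_{h_{m,j+i_n}}\psi_{\tau_2}(Z_l(k))\Big].
\]
A term vanishes unless each of the four disjoint intervals $\{t:|t-(j+i)m|<\epsilon_0m\}$, $0\le i\le3$, contains one of the points $k,k+l,k+2l,k+3l$. In that case $k+il$ lies in the $i$th interval. Then $|l/m-1|<2\epsilon_0/3<1-1/q$, and lacunarity forces $l=m$. So $\overline M$ is exactly diagonal, with
\[
\overline M_{mm}=\frac{m\,\#J_m}{N-3m}\Big(\frac1m\sum_{k\in\Z}\phi(k/m)^{n+1}\Big)\,\E\,\partial^*\psi_{\tau_2}(Z_m(0)).
\]
The first factor tends to $1$. The second is positive for each $m$ and has a positive limit as $m\to\infty$. The third is $\partial^*\Phi_m(0)+o(1)$ uniformly, as one sees by moving the derivatives onto the Gaussian density. By Step 2, $|\overline M_{mm}|\ge2c_1$ for a constant $c_1>0$.

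We also need the derivatives
\[
\U_{m'}M_{lm}=\frac1{N-3l}\sum_k\Big(\sqrt{\frac lN}\,\nabla^2\psi_{\tau_1}(Y_l(k))\big(V_{lm}(k),V_{lm'}(k)\big)+\nabla\psi_{\tau_1}(Y_l(k))\cdot\U_{m'}V_{lm}(k)\Big).
\]
The variable $\nabla^2\psi_{\tau_1}(Y_l(k))$ is $O(\log N)$ in $L^1$ and $O(N^4)$ in $L^\infty$. It is therefore $O(N^{\varepsilon/4})$ in $L^p$ for some fixed $p>1$. H\"older's inequality, (\ref{reg}) and (\ref{V}) give
\begin{equation}\label{second}
\E|\U_{m'}M_{lm}|\le CN^{-\varepsilon/4}.
\end{equation}

\medskip
\noindent{\bf Step 5: integration by parts.} Let $\chi=\chi_0(\|M-\overline M\|_{HS}/c_1)$, where $0\le\chi_0\le1$ is smooth, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Put $\Theta=\chi M^{-1}$. Where $\chi\neq0$, the operator norm of $M^{-1}$ is at most $1/c_1$. So the entries of $\Theta$ are bounded Lipschitz functions of $M$ for $\|\cdot\|_{HS}$, with constants independent of $\#\M$.

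Let $\varphi$ be smooth and compactly supported on $\R^\M$, with $|\varphi|\le1$. The chain rule gives $\chi\,\partial_l\varphi(F)=\sum_m\Theta_{ml}\,\U_m[\varphi(F)]$. Therefore
\[
\big|\E[\chi\,\partial_l\varphi(F)]\big|\le\sum_m\E|\Theta_{ml}\Xi_m|+\sum_m\E|\U_m\Theta_{ml}|\le C+CN^{-\kappa'/2}\log N+CN^{-\varepsilon/4}\log^3N\le C.
\]
In the first sum we compared $\Theta$ with the diagonal matrix $\overline M^{-1}$ and used (\ref{Xi}) and (\ref{conc}). In the second we used (\ref{second}).

Apply this bound to $\varphi(\cdot+sa)$ and integrate over $0\le s\le1$. Since $\E(1-\chi)\le CN^{-\kappa'}$ by (\ref{conc}),
\[
|\E\varphi(F+a)-\E\varphi(F)|\le C\sum_l|a_l|+CN^{-\kappa'}.
\]
It remains to take the supremum over $\varphi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Take $m_*=N^{1/(\nu-1)}$, so that $m_*^{-\gamma}=\sqrt{m_*/N}=r_N$. Let $X^0$ and $X^1$ be given by Proposition \ref{match}, and couple them as in Property \ref{var}. For large $N$, Proposition \ref{smooth} applies to both with $\kappa=\gamma/(5\nu-5)$. We take for $m_0$ the larger of the values in the two propositions.

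Let $F^0$ and $F^1$ be the normalized IR vectors, and write $F^1=F^0+a+R$ with $a=\E(F^1-F^0)$. By Proposition \ref{match} and lacunarity,
\[
\sum_m|a_m|\le C\,c\,r_N\sum_{m\in\M,\,m>m_*}\sqrt{N/m}\le Cc .
\]
By Property \ref{var}, $\E\sum_m|R_m|\le CN^{-\kappa/8}\log N$.

Let ${\cal G}$ be an independent standard Gaussian vector in $\R^\M$ and let $t=N^{-\kappa/16}$. Conditioning on $(F^0,F^1)$ gives
\[
\TV(F^1+t{\cal G},F^0+a+t{\cal G})\le\E|R|_2/t=o(1).
\]
Conditioning on ${\cal G}$ and using Proposition \ref{smooth} gives
\[
\TV(F^1+t{\cal G},F^1)=o(1),\qquad\TV(F^0+a+t{\cal G},F^0)\le Cc+o(1).
\]
All these terms are uniform in $\M$, and the triangle inequality yields (\ref{TVmain}). The last assertion follows because the sets $\{|\widehat d-d_i|<cr_N/2\}$, $i=0,1$, are disjoint.
\end{proof}

\noindent For the upper bound, $m$ runs over the powers of $2$ and ${\cal S}$ denotes the operator $({\cal S}x)_m=x_{2m}$. Consider a uniformly bounded sequence $(x_m)$, which may depend on $d$ and on the law of $\zeta_0$. We call it {\em removable} if for every $K$ there are affine functions $a_1,\dots,a_p$ of $d$, positive on $D$ and independent of the law of $\zeta_0$, such that uniformly
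\[
\prod_{i=1}^p\big({\cal S}-2^{-a_i(d)}\big)\,x_m=O(m^{-K}).
\]
Inverting one factor at a time shows that a removable sequence is $O(m^{-a})$ for some $a>0$. A linear combination of removable sequences, with bounded coefficients not depending on $m$, is removable.

A product of two removable sequences is removable as well. Indeed, the vector ${\bf x}_m=(x_m,\dots,x_{2^{p-1}m})$ satisfies ${\bf x}_{2m}={\bf A}{\bf x}_m+O(m^{-K})$, where ${\bf A}$ is a companion matrix. The tensor product of two such vectors satisfies the same relation with ${\bf A}\otimes{\bf A}'$, whose eigenvalues are the $2^{-a_i-a'_j}$. The Cayley--Hamilton theorem concludes.

\begin{proof}[Proof of Theorem \ref{upper}]
{\bf Step 1: expansion of the mean.} We prove that
\begin{equation}\label{exp}
e(m)=\Lambda_0(d)+x_m+O(m^{-\gamma})\qquad\mbox{with $(x_m)$ removable.}
\end{equation}
The argument is the usual expansion for smooth test functions (compare G\"otze and Hipp, 1978). Since $D\subset(-1/\nu,1/2)$, (\ref{dom}) gives
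\begin{equation}\label{lyap}
\sum_n|b_m(n)|^s\le Cm^{1-s/2}\qquad(2\le s\le\nu).
\end{equation}
Let $\varsigma^2=\E\zeta_0^2$. Define $P_nf=\E f(\cdot+b_m(n)\zeta_0)$ and $Q_nf=\E f(\cdot+\varsigma b_m(n)G_0)$. These operators commute with each other and with derivatives, and they contract the supremum norm. Let $\pi_s$ be the coefficient of $z^s$ in $e^{-\varsigma^2z^2/2}\sum_{k<\nu}\E\zeta_0^k\,z^k/k!$. For $s<\nu$ it is bounded, and it vanishes when $1\le s\le3$. Taylor's formula gives
\[
P_n-Q_n=Q_n{\cal D}_n+R_n,\qquad{\cal D}_n=\sum_{4\le s<\nu}\pi_s\,\partial_{b_m(n)}^s,\qquad\|R_nf\|_{C^k}\le C_k|b_m(n)|^\nu\|f\|_{C^{k+2\lceil\nu\rceil}}.
\]

We have $e(m)=(\prod_nP_n)\Phi_m(0)$. Fix an integer $J\ge\max(1,\gamma)$ and telescope $J$ times, first for finitely many indices and then in the limit. This yields
\[
e(m)=\sum_{\#I<J}\ \prod_{n\in I}(P_n-Q_n)\prod_{n\notin I}Q_n\ \Phi_m(0)+O\Big(\Big(\sum_n|b_m(n)|^{\nu\wedge4}\Big)^J\Big).
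\]
By (\ref{lyap}), the remainder is $O(m^{-\gamma})$, and so is the sum of all terms containing some $R_n$. Hence
\[
e(m)=\Phi_m(0)+\sum_{1\le\#I<J}\Big(\prod_{n\in I}{\cal D}_n\Big)\Phi_{(1+\varsigma^2)\Sigma_m}(0)+O(m^{-\gamma}),
\]
where (\ref{scale}) was used for $I=\emptyset$.

By Newton's identities, the differential operator in this formula is a polynomial without constant term in the power sums $\sum_n{\cal D}_n^k$. Its coefficients are thus polynomials without constant term in the entries of the tensors $\sum_nb_m(n)^{\otimes s}$, $s\ge4$. These entries are removable by Lemma \ref{euler} below, and so are those of $\Sigma_m-\Sigma_\infty$. In particular $\Sigma_m-\Sigma_\infty=O(m^{-a})$ for some $a>0$. A Taylor expansion of high enough order in $\Sigma_m-\Sigma_\infty$ now gives (\ref{exp}).

\medskip
\noindent{\bf Step 2: the estimator.} Take the functions $a_1,\dots,a_p$ associated with $(x_m)$ for $K=\gamma$, and define the weights by
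\[
\sum_{j=0}^p\lambda_j(d)z^j=\prod_{i=1}^p\frac{z-2^{-a_i(d)}}{1-2^{-a_i(d)}}.
\]
They are smooth and sum to $1$. By (\ref{exp}) and Property \ref{var}, $\E\,C_N(d)^2\le C(m_N^{-2\gamma}+m_N/N)\le Cr_N^2$. For $x\in D$,
\[
C_N(x)-C_N(d)=\sum_j\big(\lambda_j(x)-\lambda_j(d)\big)\big(IR_N(2^jm_N)-\Lambda_0(d)\big)-\big(\Lambda_0(x)-\Lambda_0(d)\big).
\]
Since $\min_D\Lambda_0'>0$, there is $c_2>0$ such that $|C_N(x)-C_N(d)|\ge c_2|x-d|$ for all $x\in D$ on the event $\{\max_j|IR_N(2^jm_N)-\Lambda_0(d)|\le c_2\}$. On this event $|\widehat d_N-d|\le2|C_N(d)|/c_2$. By (\ref{exp}) and Chebyshev's inequality, its complement has probability $O(m_N/N)=O(r_N^2)$.
\end{proof}

\begin{proof}[Proof of Property \ref{acf}]
We have $V_t=\sum_{j\ge0}f_j\xi_{t-j}$ with $f_0=1$ and $|f_j|\le C(1+j)^{d-2}$. Its lag one autocorrelation is $\varrho=(d-1)/(2-d)$, so $d=(1+2\varrho)/(1+\varrho)$. Consider $\sum_t(V_tV_{t+1}-\varrho V_t^2)$ as a quadratic form in $\xi$. Its off-diagonal part is centered and has variance $O(N)$, because $\sum_j|f_j|\le C$. The coefficient of $\xi_s^2$ is $\sum_{t=2}^{N-1}y_{t-s}$, where $y_j=f_jf_{j+1}-\varrho f_j^2$. Since $\sum_jy_j=0$ and $\sum_j|j\,y_j|\le C$, the diagonal part is $O(1)$ in $L^1$. The same decomposition and the uniform integrability of $\xi_0^2$ show that $N^{-1}\sum_tV_t^2-\E V_0^2\to0$ in probability, uniformly. As $\E V_0^2\ge1$, it follows that $\sqrt N(\widehat\varrho-\varrho)$ is uniformly bounded in probability, which implies the claim.
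\end{proof}

\noindent The last lemma is a form of the Euler--Maclaurin formula with algebraic singularities (see Navot, 1961). We prove it because uniformity in $d$ is needed.

\begin{lemma}\label{euler}
The entries of $\Sigma_m-\Sigma_\infty$, and those of $\sum_nb_m(n)^{\otimes s}$ for each $s\ge3$, are removable.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{euler}]
Fix $s\ge2$ and a large integer $K$. We use two classical facts. Uniformly in $d\in D$,
\[
A(n)=\sum_{k<K}\alpha_k(d)\,n^{d-k}+O(n^{d-K})\qquad(n\ge1),
\]
with bounded coefficients. If $f$ and its derivatives up to the order $j\ge1$ are integrable on $\R$, then
\begin{equation}\label{riem}
\sum_{n\in\Z}f(n/m)=m\int f+O\big(m^{1-j}\|f^{(j)}\|_{L^1}\big).
\end{equation}

Split $\sum_nb_m(n)^{\otimes s}$ by a smooth partition of unity in $u=n/m$. Four pieces are supported within distance $1/2$ of the points $-i$, $0\le i\le3$, and the fifth vanishes near these points. In the fifth piece, expand all the terms $A(n+im)$. The resulting functions $\sum_i(u+i)_+^{d-k}v_i$ are smooth on the support of that piece, and are $O(u^{d-2})$ at infinity together with their derivatives. In the piece near $-i$, expand all the terms except $A(n+im)$, and shift $n$ by $im$. Apply (\ref{riem}) to every product containing no unexpanded term. Up to $O(m^{1-K})$, each entry is then a finite combination, with bounded coefficients, of
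\[
m^{1-s/2-k}\qquad\mbox{and}\qquad m^{-s/2-td-k}\,y_m,\quad y_m=\sum_{n\ge0}A(n)^tf(n/m).
\]
Here $k\ge0$ and $1\le t\le s$ are integers, and $f$ is smooth and compactly supported, with derivatives bounded uniformly in $d$.

The operator ${\cal S}-2^{-j}$ replaces $f(u)$ by $f(u/2)-2^{-j}f(u)$ in $y_m$. So $\prod_{0\le j<K}({\cal S}-2^{-j})$ replaces $f$ by a function $\widetilde f$ vanishing to the order $K$ at $0$. Now expand $A(n)^t$ in the powers $n^{td-j}$, $0\le j<K-s$. The remainder contributes at most
\[
C\sum_{1\le n\le Cm}n^{td+s-K}(n/m)^K=O(m^{td+s+1-K}).
\]
The function $u_+^{td-j}\widetilde f(u)$ has $K-s-j$ integrable derivatives. By (\ref{riem}), the power $n^{td-j}$ contributes a constant times $m^{td+1-j}$, with an error of the same order as above.

It follows that each entry is mapped to $O(m^{s+1-K})$ by a product of factors ${\cal S}-2^{-a}$, in which
\[
a=s/2+td+k\qquad\mbox{or}\qquad a=s/2-1+k\qquad(k\ge0,\ 1\le t\le s).
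\]
All these exponents are positive on $D$, except for $a=0$ when $s=2$. As $K$ is arbitrary, this settles the case $s\ge3$.

For $s=2$ the sum is $\Sigma_m$. Write the product as $({\cal S}-1)^jQ({\cal S})$, where $j\ge1$ and $Q$ contains the factors with $a>0$. The sequence $z_m=Q({\cal S})(\Sigma_m-\Sigma_\infty)$ tends to $0$ and satisfies $({\cal S}-1)^jz_m=O(m^{3-K})$. Summing a telescopic series $j$ times gives $z_m=O(m^{3-K})$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AW} Anderson, T.W. and Walker, A.M. (1964). On the asymptotic distribution of the autocorrelations of a sample from a linear stochastic process. {\it Ann. Math. Statist.} 35, 1296--1303.
\bibitem{BCP} Bally, V., Caramellino, L. and Poly, G. (2020). Regularization lemmas and convergence in total variation. {\it Electron. J. Probab.} 25. arXiv:1907.12328.
\bibitem{BDa} Bardet, J.-M. and Dola, B. (2012a). Adaptive estimator of the memory parameter and goodness-of-fit test using a multidimensional increment ratio statistic. {\it J. Multivariate Anal.} 105, 222--240. arXiv:1010.0426.
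\bibitem{BDb} Bardet, J.-M. and Dola, B. (2012b). Semiparametric stationarity tests based on adaptive multidimensional increment ratio statistics. arXiv:1207.2453.
\bibitem{BS} Bardet, J.-M. and Surgailis, D. (2011). Measuring the roughness of random paths by increment ratios. {\it Bernoulli} 17, 749--780.
\bibitem{BV} Bru\v{z}ait\.{e}, K. and Vai\v{c}iulis, M. (2008). The increment ratio statistic under deterministic trends. {\it Lith. Math. J.} 48, 256--269.
\bibitem{GRS} Giraitis, L., Robinson, P.M. and Samarov, A. (1997). Rate optimal semiparametric estimation of the memory parameter of the Gaussian time series with long-range dependence. {\it J. Time Ser. Anal.} 18, 49--60.
\bibitem{GH} G\"otze, F. and Hipp, C. (1978). Asymptotic expansions in the central limit theorem under moment conditions. {\it Z. Wahrsch. Verw. Gebiete} 42, 67--87.
\bibitem{GS} Guggenberger, P. and Sun, Y. (2006). Bias-reduced log-periodogram and Whittle estimation of the long-memory parameter without variance inflation. {\it Econometric Theory} 22, 863--912.
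\bibitem{JR} Jacod, J. and Reiss, M. (2014). A remark on the rates of convergence for integrated volatility estimation in the presence of jumps. {\it Ann. Statist.} 42, 1131--1144.
\bibitem{J} Janson, S. (1997). {\it Gaussian Hilbert Spaces}. Cambridge University Press.
\bibitem{Na} Navot, I. (1961). An extension of the Euler--Maclaurin summation formula to functions with a branch singularity. {\it J. Math. and Phys.} 40, 271--276.
\bibitem{So} Soulier, P. (2009). Best attainable rates of convergence for the estimation of the memory parameter. arXiv:0906.0180.
\bibitem{STV} Surgailis, D., Teyssi\`ere, G. and Vai\v{c}iulis, M. (2008). The increment ratio statistic. {\it J. Multivariate Anal.} 99, 510--541.
\bibitem{Va} Vai\v{c}iulis, M. (2009). An estimator of the tail index based on increment ratio statistics. {\it Lith. Math. J.} 49, 222--233.
\end{thebibliography}

\end{document}
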